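\documentclass[notitlepage,12pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,times}
\usepackage[left=3cm,right=3cm,bottom=2cm,top=2cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fK}{\mathfrak{K}}
\newcommand{\pref}{p_{\mathrm{ref}}}
\newcommand{\mures}{\mu_{\mathrm{res}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
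\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the mean-field limit for integrate-and-fire neurons with common noise and random refractory periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hambly, Petronilia, Reisinger and S{\o}jmark recently proved that a network of integrate-and-fire neurons with common noise, gradual spike transmission and random refractory periods converges to the unique solution of a stochastic Fokker--Planck equation. We give a short, self-contained proof. It rests on one stability estimate for approximate solutions, which applies directly to the empirical measures and shows that they form a Cauchy sequence. Existence, uniqueness, convergence and the conditional McKean--Vlasov representation all follow, with no compactness argument and no estimate on the law of a single neuron near the threshold. As in the original work, the coefficients are Lipschitz, the idiosyncratic noise is non-degenerate, the transmission kernel and the refractory density lie in $\mathcal{W}^{1,1}_0$, the resets lie in a compact set below the threshold, and the initial law is sub-Gaussian with an $L^2$ density. The original differentiability hypotheses are not needed. The convergence holds in probability, uniformly on bounded time intervals, at a small algebraic rate.
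\end{abstract}

\section{Introduction}

In an integrate-and-fire network, a neuron is described by a single number, its membrane potential. The potential diffuses until it reaches a threshold. The neuron then fires, stimulates the others, and restarts from a lower level after a pause. For a large network, one would like to replace the individual potentials by their density. Any noise shared by all the neurons survives this averaging, so the density $V$ should solve a stochastic partial differential equation. With the threshold at zero, the equation formally reads
\begin{equation}\label{eq:formal}
\diff V_t=\Bigl(\tfrac12\partial_{xx}(\sigma^2V_t)-\partial_x(bV_t)+\fr_t\,\mures\Bigr)\diff t-\rho\,\partial_x(\sigma V_t)\diff W^0_t,\qquad V_t(0)=0,
\end{equation}
on $(-\infty,0)$. Here $W^0$ is the common noise, $\fr_t$ is the rate at which neurons return from their pause, and $\mures$ is the law of the level at which they return. The drift $b$ and the correlation $\rho$ depend on $V_t$ and on the history of the mass that has crossed the threshold.

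Hambly, Petronilia, Reisinger and S{\o}jmark \cite{HPRS} proved that a weak form of \eqref{eq:formal} is well posed and is the limit of the finite network. The purpose of this paper is to reach their conclusions by a much shorter route.

\subsection{The mean-field problem and existing literature}

Density equations for noisy integrate-and-fire networks were derived heuristically in the neuroscience literature; see \cite{BH,OBH}. With instantaneous spike transmission the firing rate can blow up \cite{CCP}, and limits of the particle system in that regime were studied in \cite{DIRT}. For gradual transmission without common noise, the mean-field limit was obtained in \cite{IT}. Common noise on a half-line was treated in \cite{HL,HS}, for particles that are removed at their first visit to the boundary.

To our knowledge, the only existing proof for the present model is that of \cite{HPRS} and its companion note \cite{HPRSsupp}. It has four stages. First, a change of measure yields bounds on the law of one neuron, in particular near the threshold, and the increments of the spike count are estimated. Second, the empirical measures are shown to be tight in the $M_1$ topology of \cite{Ledger}, and their limit points are identified. Third, pathwise uniqueness is proved by energy estimates, within a class defined by the bounds of the first stage. Fourth, a Yamada--Watanabe argument gives uniqueness in law and full convergence.

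\subsection{Key ideas and overview of the approach}

We arrange the energy estimates so that they also do the work of the other three stages. This takes three observations.
\begin{enumerate}[(1)]
\item The empirical measure solves the limiting equation up to an error that is small uniformly in time. If this error is subtracted before It\^o's formula is applied, its structure is irrelevant. The argument for uniqueness then compares two particle systems of different sizes, and so constructs the limit.
\item The $L^2$ estimate has a dissipation term, which is discarded in \cite{HPRS}. It controls the gradient of the mollified measure \emph{across} the threshold. As there is no mass above the threshold, it gives all the boundary decay we need.
\item With a one-sided mollifier, the mollified distribution function solves an equation on the half-line with no reflected terms. A quadratic weight then deals with both the linear growth of the drift and its dependence on the mean.
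\end{enumerate}

Several ingredients are borrowed. Energy estimates for mollified measure-valued solutions appear in \cite{KX}, and the comparison of antiderivatives on the half-line is the $H^{-1}$ method of \cite{HL,HS,HPRS}. From \cite{HPRS} we also take the favourable sign of the firing term in the $L^2$ estimate, the recovery of the spike count from the mass by a renewal equation, and the orthogonality of the reset variables. We reprove each of these. Mollifying an empirical measure at an $N$-dependent scale goes back to Oelschl\"ager \cite{Oel}; see \cite{KOS} for quantitative results with common noise on the torus. We also use a commutator bound of Friedrichs type \cite{Fri}, the usual stochastic parabolicity computation \cite{KR}, and a known stochastic Gr\"onwall inequality \cite{vRS,MS,Geiss}. Their short proofs are included, so that only textbook results are assumed.

\section{Main results}

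Fix a horizon $T>0$ and a filtered probability space satisfying the usual conditions. It carries Brownian motions $W^0,W^1,\dots$ and $\mathcal{F}_0$-measurable variables $X^i_0,\xi^i_k,\varsigma^i_k$ for $i,k\ge1$. We call all of these the \emph{inputs}. The network of \cite{HPRS} consists of $N$ potentials with dynamics
\begin{equation}\label{eq:particle}
\begin{aligned}
\diff X^i_t&=\ind_{\{X^i_t<0\}}\Bigl(b_t(X^i_t)\diff t+\sigma_t(X^i_t)\bigl(\rho_t\diff W^0_t+\sqrt{1-\rho_t^2}\diff W^i_t\bigr)\Bigr)\\
&\qquad-\diff\sum_{k\ge1}\xi^i_k\ind_{\{\tau^i_k+\varsigma^i_k\le t\}},\\
\tau^i_k&=\inf\{t>\tau^i_{k-1}+\varsigma^i_{k-1}:X^i_{t-}\ge0\},\qquad \tau^i_0=\varsigma^i_0=0.
\end{aligned}
\end{equation}
Thus neuron $i$ fires at time $\tau^i_k$, rests at zero for a time $\varsigma^i_k$, and restarts from $-\xi^i_k$. A firing time that does not occur in $[0,T]$ is set to $\infty$. The coefficients are $\sigma_t=\sigma(t,\cdot)$, $b_t=b(t,\cdot,\nu^N_t,\ff^N_t)$ and $\rho_t=\rho(t,\nu^N_t,\ff^N_t)$, where
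\begin{equation}\label{eq:empirical}
\nu^N_t=\frac1N\sum_{i=1}^N\ind_{\{X^i_t<0\}}\delta_{X^i_t},\quad
F^N_t=\frac1N\sum_{i=1}^N\sum_{k\ge1}\ind_{\{\tau^i_k\le t\}},\quad
\ff^N_t=\int_0^t\fK(t-s)\diff F^N_s.
\end{equation}

\subsection{Assumptions and Notation}

Let $\M$ be the set of sub-probability measures on $(-\infty,0]$ with finite first moment, with the metric
\begin{equation}\label{eq:d0}
\begin{aligned}
d_0(\mu,\tilde\mu)&=\sup\bigl\{|\langle\mu-\tilde\mu,\psi\rangle|:\|\psi\|_{\mathrm{Lip}}\le1,\ |\psi(0)|\le1\bigr\}\\
&=|(\mu-\tilde\mu)(\R)|+\int_{-\infty}^0\bigl|(\mu-\tilde\mu)(-\infty,x]\bigr|\diff x.
\end{aligned}
\end{equation}
The second line follows from integration by parts. It identifies $\M$ with a closed subset of $\R\times L^1(-\infty,0)$, so $\M$ is complete and separable.

\begin{assumption}[Structural assumptions]\label{ass}
The functions $b,\sigma,\rho$ are Borel, and there are constants $C,\gamma,R>0$ for which the following hold.
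\begin{enumerate}[(i)]
\item (Growth) $|b(t,x,\mu,f)|\le C(1+|x|+\langle\mu,|\cdot|\rangle+|f|)$.
\item (Lipschitz continuity) Uniformly in $t$, the functions $b(t,x,\mu,f)$, $\sigma(t,x)$ and $\rho(t,\mu,f)$ are Lipschitz in $x\in\R$, $\mu\in(\M,d_0)$ and $f\in\R$.
\item (Non-degeneracy) $C^{-1}\le\sigma\le C$ and $0\le\rho\le1-\gamma$.
\item (Kernels) $\fK$ and $\pref$ are probability densities in $\mathcal{W}^{1,1}_0(\R_+)$. That is, they are absolutely continuous, have integrable derivatives, and vanish at $0$.
\item (Inputs) The inputs are mutually independent. Each $\varsigma^i_k$ has density $\pref$. Each $-\xi^i_k$ has law $\mures$, supported in $[-R,-\gamma]$. Each $X^i_0$ has density $V_0\in L^2(-\infty,0)$, and $\prob[X^i_0<-a]=O(e^{-\gamma a^2})$ as $a\to\infty$.
\end{enumerate}
\end{assumption}

This is implied by \cite[Assumption 2.1]{HPRS}, which in addition asks for differentiability of $b$ and $\sigma$, and for $\rho$ to be Lipschitz in a metric $d_1\le d_0$.

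A \emph{flow} is an adapted process $(\nu,F)$ with c\`adl\`ag paths in $\M\times\R$ such that $F$ is non-decreasing and $F_0=0$. Its transmission and reset rates are
\begin{equation}\label{eq:rates}
\ff_t=\int_0^t\fK(t-s)\diff F_s=(\fK'*F)_t,\qquad \fr_t=\int_0^t\pref(t-s)\diff F_s=(\pref'*F)_t,
\end{equation}
where convolutions in time are taken over $[0,t]$. In particular, $0\le\ff_t,\fr_t\le CF_t$ and $\int_0^t\fr_s\diff s=(\pref*F)_t$.

Constants $c,C>0$ are deterministic and never depend on $N$ or on the mollification scale. We write $Y_n=\OP(a_n)$ if the sequence $Y_n/a_n$ is bounded in probability, and we put $Z^*_t=\sup_{s\le t}Z_s$ for a non-negative process $Z$. Throughout, $w(x)=1+x^2$.

\subsection{The Limiting SPDE}

A \emph{solution}, on any filtered space with a Brownian motion $W^0$, is a flow such that $\sup_{t\le T}\langle\nu_t,x^4\rangle<\infty$ almost surely and, for every Schwartz function $\phi\in\mathscr{S}$,
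\begin{equation}\label{eq:SPDE}
\begin{aligned}
\langle\nu_t,\phi\rangle={}&\langle V_0,\phi\rangle+\int_0^t\langle\nu_s,b_s\phi'+\tfrac12\sigma_s^2\phi''\rangle\diff s+\int_0^t\langle\nu_s,\rho_s\sigma_s\phi'\rangle\diff W^0_s\\
&+\langle\mures,\phi\rangle\int_0^t\fr_s\diff s-\phi(0)F_t,
\end{aligned}
\end{equation}
where $b_t=b(t,\cdot,\nu_t,\ff_t)$ and $\rho_t=\rho(t,\nu_t,\ff_t)$.

\begin{theorem}[Convergence and limiting SPDE]\label{thm:conv}
Under Assumption \ref{ass}, there is a solution $(\nu,F)$ on the probability space of the particle system such that
\begin{equation}\label{eq:rate}
\sup_{t\le T}\bigl(d_0(\nu^N_t,\nu_t)+|F^N_t-F_t|\bigr)=\OP(N^{-1/72}).
\end{equation}
It has the following properties.
\begin{enumerate}[(a)]
\item Almost surely, $\nu_t(-\infty,0)+F_t-(\pref*F)_t=1$ for all $t\le T$.
\item For every $\lambda>0$, $\E\sup_{t\le T}\nu_t(-\infty,-a)=o(e^{-\lambda a})$ as $a\to\infty$.
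\item Almost surely, every $\nu_t$ has a density $V_t$ and $\sup_{t\le T}\|V_t\|_{L^2(\R)}<\infty$. Moreover, $\E\int_0^T\|V_t\|^2_{H^1(\R)}\diff t<\infty$, and for $\eps>0$ and $x<y$,
\[
\E\int_0^T\nu_t(-\eps,0)\diff t\le C\eps^{3/2},\qquad \E\int_0^T\nu_t(x,y)^2\diff t\le C(y-x).
\]
\end{enumerate}
\end{theorem}

The exponent in \eqref{eq:rate} is a by-product of the proof, and we have not tried to optimize it.

\begin{theorem}[Uniqueness]\label{thm:unique}
Under Assumption \ref{ass}, any two solutions on the same filtered space, with the same $W^0$, are indistinguishable.
\end{theorem}

Write $D_{\mathscr{S}'}$ and $D_\R$ for the c\`adl\`ag paths on $[0,T]$ with values in the tempered distributions and in $\R$, and $\mathcal{C}_\R$ for the continuous real paths.

\begin{theorem}[Mean-field limit]\label{thm:mf}
Under Assumption \ref{ass}, all solutions $(\nu,F,W^0)$ have the same law on $(D_{\mathscr{S}'},M_1)\times(D_\R,M_1)\times(\mathcal{C}_\R,\|\cdot\|_\infty)$. The sequence $(\nu^N,F^N,W^0)$ is tight on this space and converges weakly to that law. There is a measurable map $Q:\mathcal{C}_\R\to D_{\mathscr{S}'}\times D_\R$ such that every solution satisfies $(\nu,F)=Q(W^0)$ almost surely. Finally, the means $\langle\nu^N_t,\mathrm{Id}\rangle$ converge to $\langle\nu_t,\mathrm{Id}\rangle$ in probability, uniformly in $t\le T$.
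\end{theorem}

For the last result, take the inputs $(X_0,W,(\xi_k,\varsigma_k)_k)$ of one neuron. A solution of the \emph{conditional McKean--Vlasov equation} consists of a flow $(\bar\nu,\bar F)$ and a process $X$ that solves \eqref{eq:particle} with $b_t=b(t,\cdot,\bar\nu_t,\bar\ff_t)$ and $\rho_t=\rho(t,\bar\nu_t,\bar\ff_t)$, such that for each $t\le T$,
\begin{equation}\label{eq:MV}
\bar\nu_t=\prob[X_t\in\cdot\,,\,X_t<0\mid W^0],\qquad \bar F_t=\sum_{k\ge1}\prob[\tau_k\le t\mid W^0].
\end{equation}

\begin{theorem}[Conditional McKean--Vlasov representation]\label{thm:MV}
Under Assumption \ref{ass}, the conditional McKean--Vlasov equation has a pathwise unique solution, and its flow is the solution of \eqref{eq:SPDE}.
\end{theorem}

These statements contain Theorems 2.3, 2.5, 2.6 and 2.7 of \cite{HPRS}. Indeed, properties (a)--(c) place the limit in the uniqueness class of \cite[Assumption 2.2]{HPRS}. Conversely, a solution in that class is weakly c\`adl\`ag, is supported on $(-\infty,0]$, has non-decreasing $F$, and satisfies (a) and (b). Property (a) gives $F_0=0$. Property (b) gives $\E\sup_t\langle\nu_t,x^4\rangle<\infty$, so the paths are also c\`adl\`ag for $d_0$. It is therefore a solution in our sense.

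\subsection{Outline of the remaining sections}

Section \ref{sec:particle} shows that the empirical measures solve \eqref{eq:SPDE} approximately. Section \ref{sec:stab} shows that any two approximate solutions are close. Section \ref{sec:proofs} deduces the four theorems.

\section{The Finite Particle System as an Approximate Solution}\label{sec:particle}

We say that \eqref{eq:particle} or \eqref{eq:SPDE} is \emph{driven} by a flow $(\bar\nu,\bar F)$ if its coefficients are $b_t=b(t,\cdot,\bar\nu_t,\bar\ff_t)$ and $\rho_t=\rho(t,\bar\nu_t,\bar\ff_t)$. The \emph{interacting} system is driven by its own empirical flow \eqref{eq:empirical}. For Theorem \ref{thm:MV}, we treat at the same time the \emph{frozen} systems. These are driven by a fixed $W^0$-measurable flow satisfying
\begin{equation}\label{eq:frozen}
\bar F_T+\sup_{t\le T}\langle\bar\nu_t,|\cdot|\rangle\in L^4(\prob).
\end{equation}

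\subsection{Well-Posedness and Moments}

\begin{lemma}\label{lem:moments}
The interacting system and each frozen system have a pathwise unique solution, which is a measurable function of the inputs. Uniformly in $i$ and $N$,
\[
\E\Bigl[(F^N_T)^4+\sup_{t\le T}|X^i_t|^4\Bigr]\le C.
\]
\end{lemma}

\begin{proof}
Between consecutive firing or reset times, the set of active neurons is fixed and $\ff^N$ is determined by the earlier firing times. The active potentials then solve an SDE with Lipschitz coefficients; note that $r\mapsto\sqrt{1-r^2}$ is Lipschitz on $[0,1-\gamma]$. We solve these SDEs in succession. Neuron $i$ fires at most
\[
\mathcal{N}^i=\min\{k\ge1:\varsigma^i_1+\dots+\varsigma^i_k>T\}
\]
times in $[0,T]$, and $\prob[\mathcal{N}^i>k]\le e^T(\E e^{-\varsigma^1_1})^k$. Hence the construction ends after finitely many steps, and $F^N_T\le N^{-1}\sum_i\mathcal{N}^i$ is bounded in $L^4$.

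Let $Y^i$ be the martingale part of $X^i$, and put $\Xi^i=|X^i_0|+R+2\sup_{t\le T}|Y^i_t|$. As $\langle Y^i\rangle_T\le C$, we have $\E e^{\lambda\Xi^i}\le C_\lambda$ for every $\lambda>0$. Integrating \eqref{eq:particle} from the last reset before $t$, or from $0$ if there is none, gives
\begin{equation}\label{eq:pathwise}
|X^i_t|\le\Xi^i+C\int_0^t\bigl(1+|X^i_s|+\langle\bar\nu_s,|\cdot|\rangle+\bar F_T\bigr)\diff s.
\end{equation}
In the frozen case, we conclude by Gr\"onwall's lemma and \eqref{eq:frozen}. In the interacting case, we first average \eqref{eq:pathwise} over $i$. Gr\"onwall's lemma then gives $\sup_t\langle\nu^N_t,|\cdot|\rangle\le C(1+F^N_T+N^{-1}\sum_j\Xi^j)$, and we conclude in the same way.
\end{proof}

\subsection{The Defect of the Empirical Flow}

Given a flow $(\nu,F)$ and a driver $(\bar\nu,\bar F)$, the \emph{defect} $\cR_t(\phi)$ is the left-hand side of \eqref{eq:SPDE} minus its right-hand side, with the coefficients taken from the driver. The terms $\fr$ and $F$ in \eqref{eq:SPDE} are always those of $(\nu,F)$. The defect is defined for all $\phi\in C^\infty_b$, the smooth functions that are bounded together with all their derivatives. Set
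\[
[\phi]=\sup_{y\le0}\frac{|\phi(y)|+|\phi'(y)|}{w(y)},\qquad
\Lambda_t=1+F_t+\bar F_t+\sup_{s\le t}\bigl(\langle\nu_s,x^4\rangle+\langle\bar\nu_s,|\cdot|\rangle\bigr),
\]
so that $|b_t(x)|\le C(\Lambda_t+|x|)$.

\begin{definition}\label{def:approx}
Let $\delta_n\in(0,1]$ tend to zero. A sequence of flows with drivers, all on one filtered space, is an \emph{approximate solution of order $\delta_n$} if $\Lambda^n_T=\OP(1)$ and
\begin{equation}\label{eq:defect}
\E\sup_{t\le T}|\cR^n_t(\phi)|^2\le C\delta_n^2[\phi]^2\qquad\text{for all $n$ and all }\phi\in C^\infty_b.
\end{equation}
\end{definition}

A flow with a driver is \emph{exact} if $\Lambda_T<\infty$ almost surely and $\cR(\phi)=0$ for all $\phi\in\mathscr{S}$. Thus solutions are the exact flows that drive themselves. By a smooth cut-off and dominated convergence, an exact flow has $\cR(\phi)=0$ for all $\phi\in C^\infty_b$. Viewed as a constant sequence, it is an approximate solution of every order.

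\begin{proposition}[Consistency]\label{prop:consistency}
The empirical flows of the interacting system, and those of each frozen system, form an approximate solution of order $N^{-1/3}$.
\end{proposition}

\begin{proof}
Lemma \ref{lem:moments} gives $\Lambda^N_T=\OP(1)$. The process $\phi(X^i_t)\ind_{\{X^i_t<0\}}$ jumps by $-\phi(0)$ at a firing time and by $\phi(-\xi^i_k)$ at a reset. Applying It\^o's formula between these times, we find
\[
\cR_t(\phi)=\langle\nu^N_0,\phi\rangle-\langle V_0,\phi\rangle+\frac1N\sum_{i=1}^N\int_0^t\ind_{\{X^i_s<0\}}\sqrt{1-\rho_s^2}\,(\sigma_s\phi')(X^i_s)\diff W^i_s+\Gamma_t,
\]
where
\[
\Gamma_t=\frac1N\sum_{i,k}\phi(-\xi^i_k)\ind_{\{\tau^i_k+\varsigma^i_k\le t\}}-\langle\mures,\phi\rangle(\pref*F^N)_t.
\]
By independence, Doob's inequality and Lemma \ref{lem:moments}, $\E\sup_t|\cR_t(\phi)-\Gamma_t|^2\le C[\phi]^2/N$.

The term $\Gamma$ is linear in the restriction of $\phi$ to $[-R,-\gamma]$. Taking positive and negative parts and scaling, it suffices to show $\E\sup_t\Gamma_t^2\le CN^{-2/3}$ for measurable $\phi$ with values in $[0,1]$. Fix $t$, and let $P$ be the distribution function of $\pref$. For $\alpha=(i,k)$, put
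\[
\chi_\alpha=\phi(-\xi_\alpha)\ind_{\{\tau_\alpha+\varsigma_\alpha\le t\}}-\langle\mures,\phi\rangle P(t-\tau_\alpha).
\]
Then $\Gamma_t=N^{-1}\sum_\alpha\chi_\alpha$ and $|\chi_\alpha|\le\ind_{\{\tau_\alpha\le t\}}$.

These variables are orthogonal, by the following argument adapted from \cite[Section 3.2]{HPRS}. Let $\mathcal{G}_\alpha$ be the completed $\sigma$-field generated by all the inputs except $(\xi_\alpha,\varsigma_\alpha)$. Replacing this pair by positive constants does not alter the system up to and including time $\tau_\alpha$. Hence $\tau_\alpha$ is $\mathcal{G}_\alpha$-measurable, and so $\E[\chi_\alpha\mid\mathcal{G}_\alpha]=0$. For the same reason, $\chi_\beta\ind_{\{\tau_\beta\le\tau_\alpha\}}$ and $\chi_\beta\ind_{\{\tau_\beta<\tau_\alpha\}}$ are $\mathcal{G}_\alpha$-measurable when $\beta\ne\alpha$. Splitting into the events $\{\tau_\beta\le\tau_\alpha\}$ and $\{\tau_\alpha<\tau_\beta\}$ gives $\E[\chi_\alpha\chi_\beta]=0$. As $\sum_\alpha|\chi_\alpha|\le NF^N_T\in L^2$, we may expand the square to get $\E\Gamma_t^2\le\E F^N_T/N\le C/N$.

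Finally, $\Gamma$ is a non-decreasing process minus a $CF^N_T$-Lipschitz one. Therefore
\[
\sup_{t\le T}|\Gamma_t|\le\max_{0\le j\le m}|\Gamma_{jT/m}|+CF^N_T/m
\]
for each integer $m\ge1$, and $\E\sup_t\Gamma_t^2\le C(m/N+m^{-2})$. Take $m=\lceil N^{1/3}\rceil$.
\end{proof}

\section{Stability of the SPDE}\label{sec:stab}

This section proves the following estimate.

\begin{proposition}[Stability]\label{prop:stab}
Let $(\nu^n,F^n)$ and $(\tilde\nu^n,\tilde F^n)$ be approximate solutions of order $\delta_n$ on the same filtered space, with the same $W^0$. Suppose either that each flow drives itself, or that for each $n$ the two flows have the same driver. Then
\[
\sup_{t\le T}\bigl(d_0(\nu^n_t,\tilde\nu^n_t)+|F^n_t-\tilde F^n_t|\bigr)=\OP(\delta_n^{1/24}).
\]
\end{proposition}

From now on we suppress the index $n$ and set $\eps=\delta^{1/6}$.

\subsection{Mollification and Two Inequalities}

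Fix a probability density $\eta\in C^\infty_c(0,1)$. Put $\eta_\eps=\eps^{-1}\eta(\cdot/\eps)$, and write $\mu^\eps=\eta_\eps*\mu$ for a signed measure $\mu$. Mollification thus moves mass to the right, by at most $\eps$. We use the two norms
\[
\|f\|_2^2=\int_{-\infty}^1f^2\diff x,\qquad\|f\|_w^2=\int_{-\infty}^0f^2w\diff x.
\]
We also put $h(x)=\int_{-\infty}^x\mures^\eps(y)\diff y$, so that $0\le h\le\ind_{[-R,\infty)}$.

\begin{lemma}[Mollification]\label{lem:moll}
Let $\mu\in\M$ and $v=\mu^\eps$, and let $g$ be $L$-Lipschitz. Then
\begin{gather}
|(g\mu)^\eps-gv|\le L\eps v,\qquad\|\partial_x(g\mu)^\eps-gv'\|_2\le CL\|v\|_2,\label{eq:comm}\\
\|v\|_2^2\le\|v\|_\infty\le1+\|v'\|_2,\qquad\|v\|_w^2\le\|v\|_\infty\langle\mu,w\rangle,\qquad v(0)^2\le\eps\|v'\|_2^2.\label{eq:interp}
\end{gather}
\end{lemma}

\begin{proof}
The first difference in \eqref{eq:comm} equals $\int(g(y)-g(x))\eta_\eps(x-y)\,\mu(\mathrm{d}y)$, which gives the first bound. The second difference is the same integral with $\eta_\eps'$ in place of $\eta_\eps$. By compactness, $|z\eta'(z)|\le C\sum_j\eta(z-z_j)$ for finitely many points $z_j$. So the second difference is at most $CL\sum_jv(x-\eps z_j)$ in absolute value, which gives the second bound.

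We have $v\ge0$ and $\int v\le1$, so every unit interval contains a point where $v\le1$. This gives the first chain in \eqref{eq:interp}. The next bound holds because $w$ is decreasing on $(-\infty,0]$. The last holds because $v$ vanishes on $[\eps,\infty)$.
\end{proof}

The next lemma will be used twice: for the density, in the norm $\|\cdot\|_2$, and for the distribution function, in the norm $\|\cdot\|_w$. Accordingly, let $(\ell,\omega)$ be either $(1,1)$ or $(0,w)$. Write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2((-\infty,\ell),\omega\diff x)$. The processes $b,\rho,F,\Lambda$ are those of a flow with a driver.

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $u$ be an adapted c\`adl\`ag process in this Hilbert space such that
\begin{equation}\label{eq:abstract}
u_t=u^0+\int_0^t(J_s'-B_s)\diff s-\int_0^tS_s\diff W^0_s-qF_t+e_t,
\end{equation}
where $J,B,S$ are progressive, $u^0$ and $q$ are deterministic, and $(u_t,q)\ge0$ for all $t$. Suppose that $u_t$ and $J_t$ are $C^1$ on $(-\infty,\ell]$, that $u_t(1)=0$ if $\ell=1$, and that
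\begin{equation}\label{eq:crude}
|u_t|+|u_t'|+|J_t|+|J_t'|+|B_t|+|S_t|+|q|\le C\Lambda_t^2\eps^{-3}(1+|x|)^{-3}.
\end{equation}
Let $\lambda_t=1$ if $\ell=1$, and $\lambda_t=\Lambda_t$ if $\ell=0$. Put $e^*_t=\sup_{s\le t}\|e_s\|$ and
\begin{gather*}
\cE_t=J_t(\ell)^2+\|J_t-\tfrac12\sigma_t^2u_t'\|^2+\|B_t-b_tu_t'\|^2+\|S_t-\rho_t\sigma_tu_t'\|^2,\\
A_t=(e^*_t)^2+C\Lambda_t^3\eps^{-3}e^*_t.
\end{gather*}
Then there is a continuous local martingale $M$ with $M_0=0$ such that
\[
\tfrac12\|u_t\|^2+2c\int_0^t\|u_s'\|^2\diff s\le\|u^0\|^2+C\int_0^t\bigl(\lambda_s^2\|u_s\|^2+\cE_s\bigr)\diff s+A_t+M_t.
\]
\end{lemma}

\begin{proof}
It\^o's formula for the squared norm of the semimartingale $y=u-e$ reads
\[
\|y_t\|^2=\|u^0\|^2+\int_0^t\bigl(2(y_s,J_s'-B_s)+\|S_s\|^2\bigr)\diff s-\int_{(0,t]}(y_s+y_{s-},q)\diff F_s+M_t.
\]
For $s\le t$ we have $(y_s,q)\ge-e^*_t\|q\|$, and the same holds for $y_{s-}$. Also $\frac12\|u_t\|^2\le\|y_t\|^2+\|e_t\|^2$. With \eqref{eq:crude}, this gives
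\[
\tfrac12\|u_t\|^2\le\|u^0\|^2+\int_0^t\bigl(2(u_s,J_s'-B_s)+\|S_s\|^2\bigr)\diff s+A_t+M_t.
\]
We bound the integrand at a fixed time. By \eqref{eq:crude}, integration by parts produces no terms at $-\infty$. As $\omega(\ell)=1$, we get
\begin{align*}
2(u,J')&=2u(\ell)J(\ell)-2(u',J)-2\int_{-\infty}^\ell uJ\omega'\diff x,\\
-2(u,bu')&=-b(\ell)u(\ell)^2+\int_{-\infty}^\ell(b\omega)'u^2\diff x.
\end{align*}
Here $|\omega'|\le\omega$ and $|(b\omega)'|\le C\lambda\omega$ almost everywhere. The boundary terms vanish if $\ell=1$. If $\ell=0$, we use $|b(0)|\le C\lambda$ and $u(0)^2\le2\|u\|\|u'\|$. Now write $J$, $B$ and $S$ as $\frac12\sigma^2u'$, $bu'$ and $\rho\sigma u'$ plus remainders of norm at most $\sqrt{\cE}$. This yields
\[
2(u,J'-B)+\|S\|^2\le-(1-\rho^2)\|\sigma u'\|^2+C\bigl(\lambda\|u\|+\sqrt{\cE}\bigr)\bigl(\|u'\|+\|u\|\bigr)+C\cE.
\]
By non-degeneracy, the first term is at most $-3c\|u'\|^2$ for some $c>0$. Young's inequality completes the proof.
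\end{proof}

In both applications, \eqref{eq:abstract} comes from testing with $\phi_x(y)=\psi(x-y)$, where $\psi$ is either $\eta_\eps$ or its primitive $\int_{-\infty}^{\,\cdot}\eta_\eps$. We check the technical points once. Since $\phi_x$ vanishes on $[x,\infty)$, the bound \eqref{eq:crude} follows from
\[
|\psi|+|\psi'|+|\psi''|\le C\eps^{-3},\qquad\int_{(-\infty,x]}(1+|b_t|)\diff\nu_t\le C\Lambda_t^2(1+|x|)^{-3}\quad(x\le1).
\]
By dominated convergence, $u$ is c\`adl\`ag in the Hilbert space, and hence so is the remainder $e$ defined by \eqref{eq:abstract}. For each $t$, the ordinary and stochastic Fubini theorems identify $e_t(x)$, for almost every $x$, with $\cR_t(\phi_x)$ or with a difference of two such defects. Now $[\phi_x]\le C\eps^{-2}/w(x)$ for $x\le1$. Taking the supremum over a countable dense set of times containing $T$ and using \eqref{eq:defect}, we obtain
\[
\E(e^*_T)^2\le C\delta^2\eps^{-4}\int_{-\infty}^1w^{-1}\diff x\le C\eps^8.
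\]
Consequently,
\begin{equation}\label{eq:A}
A_T=\OP(\eps),\qquad\text{and $A=0$ for exact flows.}
\end{equation}

The last tool is a form of the stochastic Gr\"onwall inequalities of \cite{vRS,MS,Geiss}. We prove it with a transform of Az\'ema and Yor \cite{AY}.

\begin{lemma}[Stochastic Gr\"onwall inequality]\label{lem:gronwall}
Let $Z,A,L$ be non-negative adapted processes, with $Z$ c\`adl\`ag, $A$ non-decreasing, and $L$ continuous and non-decreasing with $L_0=0$. Let $M$ be a continuous local martingale with $M_0=0$. If $Z_t\le A_t+\int_0^tZ^*_s\diff L_s+M_t$ on $[0,T]$, then for all $a,l,z>0$,
\[
\prob[Z^*_T>z]\le2e^l\sqrt{a/z}+\prob[A_T>a]+\prob[L_T>l].
\]
In particular, along a sequence with $L_T=\OP(1)$ and $A_T=\OP(a_n)$, we have $Z^*_T=\OP(a_n)$.
\end{lemma}

\begin{proof}
Let $\vartheta=\inf\{t:A_t>a\}\wedge T$ and $Y_t=a+\int_0^{t\wedge\vartheta}Z^*_s\diff L_s+M_{t\wedge\vartheta}$. Then $Y$ is continuous and $Y\ge Z$ on $[0,\vartheta)$, so $Y\ge0$ on $[0,T]$. Put $\Phi=(Y+Y^*)/\sqrt{Y^*}$. As $Y^*$ increases only when $Y=Y^*$, we have $\diff\Phi=\diff Y/\sqrt{Y^*}$. The finite variation part of this is at most $\sqrt{Y^*}\diff L\le\Phi\diff L$. Hence $e^{-L}\Phi$ is a non-negative local supermartingale, and $\E[e^{-L_T}\sqrt{Y^*_T}]\le\Phi_0=2\sqrt a$. On $\{A_T\le a\}$ we have $Z^*_T\le Y^*_T$, so Markov's inequality gives the claim.
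\end{proof}

\subsection{A Gradient Estimate for the Mollified Density}

\begin{proposition}[Gradient estimate]\label{prop:L2}
For an approximate solution, $v_t=\nu_t^\eps$ satisfies
\[
\sup_{t\le T}\|v_t\|_2^2+\int_0^T\|v_t'\|_2^2\diff t=\OP(1).
\]
\end{proposition}

\begin{proof}
Testing with $\phi_x(y)=\eta_\eps(x-y)$ gives \eqref{eq:abstract} on $(-\infty,1)$ for $u=v$, with $u^0=\eta_\eps*V_0$, $q=\eta_\eps$ and
\[
J=\tfrac12\partial_x(\sigma^2\nu)^\eps+\fr h,\qquad B=\partial_x(b\nu)^\eps,\qquad S=\rho\,\partial_x(\sigma\nu)^\eps.
\]
We have $v_t(1)=0$, and $(v_t,q)\ge0$ because both functions are non-negative. Since $|J_t(1)|\le\fr_t\le CF_t$, Lemma \ref{lem:moll} gives
\[
\|v_t\|_2^2+\cE_t\le C(\|v_t\|_2^2+F_t^2)\le C(1+\|v_t'\|_2+F_t^2).
\]
We insert this in Lemma \ref{lem:energy} and absorb the term $\|v_t'\|_2$ by Young's inequality. The result is
\begin{equation}\label{eq:L2}
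\tfrac12\|v_t\|_2^2+c\int_0^t\|v_s'\|_2^2\diff s\le\|V_0\|_2^2+C(1+F_t^2)+A_t+M_t.
\end{equation}
Now apply \eqref{eq:A} and Lemma \ref{lem:gronwall} with $L=0$.
\end{proof}

\subsection{The Distribution Functions -- Proof of Proposition \ref{prop:stab}}

Let $\Lambda$ now denote the sum of the processes $\Lambda$ of the two flows. Put $v=\nu^\eps$, $\tilde v=\tilde\nu^\eps$ and
\[
u_t(x)=\int_{-\infty}^x(v_t-\tilde v_t)\diff y,\qquad Z_t=\|u_t\|_w^2,\qquad D_t=d_0(\nu_t,\tilde\nu_t).
\]
We also need the two processes
\begin{align*}
\kappa_t&=1+\|v_t'\|_2+\|\tilde v_t'\|_2,\\
\zeta_t&=\sup_{s\le t}\Bigl(\eps\bigl(1+\|v_s\|_2^2+\|\tilde v_s\|_2^2\bigr)+\cR_s(1)^2+\tilde\cR_s(1)^2\Bigr).
\end{align*}
Proposition \ref{prop:L2} and \eqref{eq:defect} give
\begin{equation}\label{eq:kz}
\int_0^T\kappa_t^2\diff t=\OP(1),\qquad\zeta_T=\OP(\eps),
\end{equation}
while \eqref{eq:interp} gives
\begin{equation}\label{eq:vbounds}
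\|v_t\|_w^2+\|\tilde v_t\|_w^2\le C\Lambda_t\kappa_t,\qquad v_t(0)^2+\tilde v_t(0)^2\le\eps\kappa_t^2.
\end{equation}

\medskip\noindent\underline{Step 1: the nonlinear terms are controlled by $u$.}
The function $\int_{-\infty}^xv_t$ lies between $\nu_t(-\infty,x-\eps]$ and $\nu_t(-\infty,x]$. It is therefore within $\eps$ of the distribution function of $\nu_t$ in $L^1$. At $x=0$, it differs from $\nu_t(\R)$ by $\int_0^\eps v_t\le\sqrt\eps\,\|v_t\|_2$. The same holds for $\tilde\nu$. Since $1/w$ is integrable, \eqref{eq:d0} yields
\begin{equation}\label{eq:D}
D_t^2\le C\bigl(u_t(0)^2+Z_t+\zeta_t\bigr).
\end{equation}
The test function $\phi=1$ gives the renewal equation
\begin{equation}\label{eq:renewal}
F_t=1-\nu_t(\R)+(\pref*F)_t+\cR_t(1).
\end{equation}
We subtract the same equation for $\tilde F$. As $\pref$ is bounded, Gr\"onwall's lemma gives
\begin{equation}\label{eq:F}
|F_t-\tilde F_t|\le D_t+C\int_0^tD_s\diff s+C\sqrt{\zeta_t}.
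\end{equation}
Let $\Theta=D+|\ff-\tilde\ff|+|\fr-\tilde\fr|$ and $\mathfrak{g}=1+|\fK'|+|\pref'|\in L^1(0,T)$. By \eqref{eq:rates}, \eqref{eq:F} and the Cauchy--Schwarz inequality,
\[
\Theta_t^2\le C\bigl(D_t^2+(\mathfrak{g}*D^2)_t+\zeta_t\bigr).
\]
For $s\le t$, we have $u_s(0)^2\le2\sqrt{Z^*_t}\,\|u_s'\|_w$. Hence \eqref{eq:D} gives
\begin{equation}\label{eq:Theta}
\Theta_t^2\le C\bigl(\sqrt{Z^*_t}\,G_t+Z^*_t+\zeta_t\bigr),\qquad\text{where }G=\|u'\|_w+\mathfrak{g}*\|u'\|_w.
\end{equation}
By Young's convolution inequality, $\int_0^tG_s^2\diff s\le C\int_0^t\|u_s'\|_w^2\diff s$.

\medskip\noindent\underline{Step 2: the energy estimate.}
For $x\le0$, we test both equations with $\phi_x(y)=\int_{-\infty}^{x-y}\eta_\eps$ and subtract. The mollifier is one-sided, so $\phi_x(0)=0$ and the firing terms disappear. We obtain \eqref{eq:abstract} on $(-\infty,0)$, with $u^0=q=0$ and
\[
J=\tfrac12\bigl(\sigma^2(\nu-\tilde\nu)\bigr)^\eps,\qquad B=(b\nu-\tilde b\tilde\nu)^\eps-(\fr-\tilde\fr)h,\qquad S=(\rho\sigma\nu-\tilde\rho\sigma\tilde\nu)^\eps.
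\]
Under either hypothesis on the drivers, $\sup_x|b_t-\tilde b_t|+|\rho_t-\tilde\rho_t|\le C\Theta_t$. As $u'=v-\tilde v$, the first bound in \eqref{eq:comm} shows that, pointwise,
\[
|J-\tfrac12\sigma^2u'|+|B-bu'|+|S-\rho\sigma u'|\le C(\eps+\Theta)(v+\tilde v+h).
\]
Also $|J(0)|\le C(v(0)+\tilde v(0))$. By \eqref{eq:vbounds}, and then by \eqref{eq:Theta} and Young's inequality, we have for every $\theta>0$
\[
\cE_t\le C\Lambda_t\kappa_t(\eps^2+\Theta_t^2)+C\eps\kappa_t^2\le\theta G_t^2+C_\theta\Lambda_t^2\kappa_t^2(Z^*_t+\zeta_t).
\]
We apply Lemma \ref{lem:energy}, and fix $\theta$ so small that the integral of the $G^2$ term is absorbed by $2c\int_0^t\|u_s'\|_w^2\diff s$. This leaves
\[
Z_t\le(2A_t+\zeta_tL_t)+\int_0^tZ^*_s\diff L_s+2M_t,\qquad\text{where }L_t=C\int_0^t\Lambda_s^2\kappa_s^2\diff s.
\]
By \eqref{eq:A}, \eqref{eq:kz} and Lemma \ref{lem:gronwall}, $Z^*_T=\OP(\eps)$.

\medskip\noindent\underline{Step 3: conclusion.}
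We have $u_t(0)^2\le2\sqrt{Z_t}\,\|v_t-\tilde v_t\|_2$. By Step 2 and Proposition \ref{prop:L2}, it follows that $\sup_tu_t(0)^2=\OP(\eps^{1/2})$. Then \eqref{eq:D} and \eqref{eq:F} give $\sup_t(D_t+|F_t-\tilde F_t|)=\OP(\eps^{1/4})$, and $\eps^{1/4}=\delta^{1/24}$.\qed

\section{Proofs of the Main Results}\label{sec:proofs}

Let $\mathbb{D}$ be the space of c\`adl\`ag paths from $[0,T]$ to $\M\times\R$. It is complete for the uniform metric and Polish for the Skorokhod $J_1$ topology.

\subsection{Existence and Uniqueness -- Proof of \eqref{eq:rate} and Theorem \ref{thm:unique}}\label{sec:exist}

Consider either the interacting system or a frozen system. Given any integers $N_n'\ge N_n\to\infty$, Propositions \ref{prop:consistency} and \ref{prop:stab} apply to the two empirical flows with $\delta_n=N_n^{-1/3}$. Hence $(\nu^N,F^N)$ is Cauchy in probability for the uniform metric, and it converges in probability to a flow $(\nu,F)$. Lemma \ref{lem:moments} and Fatou's lemma, along an almost surely convergent subsequence, give
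\begin{equation}\label{eq:limitmoments}
\E\Bigl[F_T^4+\sup_{t\le T}\langle\nu_t,x^4\rangle\Bigr]<\infty.
\end{equation}
Let the limit drive itself in the interacting case, and keep the given driver in the frozen case. Then $b^N-b$, $\rho^N-\rho$ and $\fr^N-\fr$ tend to zero in probability, uniformly in their arguments. For $\phi\in\mathscr{S}$, the functions $b_t\phi'$, $\sigma_t^2\phi''$ and $\sigma_t\phi'$ have supremum and Lipschitz norms at most $C_\phi\Lambda_T$. So each integrand in \eqref{eq:SPDE} converges in probability, uniformly in time. It follows that $\cR_t(\phi)=\lim_N\cR^N_t(\phi)=0$, and the limit is exact.

In the interacting case, the limit is therefore a solution. Proposition \ref{prop:stab}, applied to $(\nu^N,F^N)$ and the constant sequence $(\nu,F)$, gives \eqref{eq:rate}.

Applied to two solutions, the same proposition shows that their uniform distance is $\OP(\delta_n^{1/24})$ with $\delta_n\to0$. This distance does not depend on $n$, so it is zero. This proves Theorem \ref{thm:unique}.\qed

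\subsection{The Mean-Field Limit -- Proof of Theorem \ref{thm:mf}}

Let $(\nu,F,W^0)$ be a solution on any filtered space. Take the product of this space with one that carries the remaining inputs $I=(X^i_0,W^i,\xi^i_k,\varsigma^i_k)_{i,k\ge1}$. The flow is still a solution on the product. There, by Lemma \ref{lem:moments}, $(\nu^N,F^N)=\Psi_N(W^0,I)$ for a measurable $\mathbb{D}$-valued map $\Psi_N$ that does not depend on the space.

By Section \ref{sec:exist}, $\Psi_N(W^0,I)\to(\nu,F)$ uniformly, in probability. Thus the laws of $(\nu^N,F^N,W^0)$ converge weakly on the Polish space $(\mathbb{D},J_1)\times\mathcal{C}_\R$ to the law of $(\nu,F,W^0)$. In particular, they are tight, and the latter law is the same for every solution.

Along a subsequence $N_j$, the convergence is almost sure. By Fubini's theorem, there is a fixed value $I_0$ such that $\Psi_{N_j}(W^0,I_0)\to(\nu,F)$ almost surely. Define $Q=\lim_j\Psi_{N_j}(\cdot,I_0)$ where this limit exists in $(\mathbb{D},J_1)$, and $Q=0$ elsewhere. Then $(\nu,F)=Q(W^0)$. This identity is a property of the joint law, so it holds for every solution.

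It remains to change the topology. By \cite[Definitions 2.5 and 2.6]{Ledger}, the $M_1$ topology on $D_{\mathscr{S}'}$ is generated by the $M_1$ pseudometrics built from the seminorms $\sup_{\phi\in\mathcal{B}}|\langle\cdot,\phi\rangle|$, for bounded sets $\mathcal{B}\subset\mathscr{S}$. On differences of elements of $\M$, such a seminorm is at most $C_{\mathcal{B}}\,d_0$. Also, an $M_1$ distance is at most the corresponding $J_1$ distance: after the time change, one traverses the jumps of the two paths simultaneously. Hence the inclusion of $(\mathbb{D},J_1)$ in $(D_{\mathscr{S}'},M_1)\times(D_\R,M_1)$ is continuous, and tightness, weak convergence and measurability carry over.

Finally, $|\langle\nu^N_t-\nu_t,\mathrm{Id}\rangle|\le d_0(\nu^N_t,\nu_t)$ gives the convergence of the means.\qed

\subsection{The Representative Neuron -- Proof of Theorem \ref{thm:MV}}

After enlarging the space, we may regard the given inputs as those of the first neuron. Take a $W^0$-measurable driver satisfying \eqref{eq:frozen}. By Section \ref{sec:exist}, the empirical flows of the frozen system converge to a flow $(\hat\nu,\hat F)$ that is exact for this driver. Given $W^0$, the frozen neurons are independent and identically distributed. By the conditional law of large numbers, $\hat\nu_t$ and $\hat F_t$ are therefore the right-hand sides of \eqref{eq:MV}, with $X=X^1$.

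For existence, take the solution $(\nu,F)=Q(W^0)$ as the driver, which \eqref{eq:limitmoments} permits. Then $(\nu,F)$ and $(\hat\nu,\hat F)$ are exact for the same driver. They agree by Proposition \ref{prop:stab}, so \eqref{eq:MV} holds.

For uniqueness, let $X$ and $(\bar\nu,\bar F)$ solve the conditional McKean--Vlasov equation. In the notation of the proof of Lemma \ref{lem:moments}, $\bar F_T\le\E\mathcal{N}^1$. Moreover, $\langle\bar\nu_t,|\cdot|\rangle=\E[|X_t|\mid W^0]$, and this process has bounded paths because $\bar\nu$ is c\`adl\`ag in $\M$. We condition \eqref{eq:pathwise} on $W^0$ and apply Gr\"onwall's lemma, then insert the result in \eqref{eq:pathwise} and apply it again. This gives
\begin{equation}\label{eq:MVmoments}
\begin{aligned}
\sup_{t\le T}\langle\bar\nu_t,|\cdot|\rangle&\le C\bigl(1+\E[\Xi^1\mid W^0]\bigr),\\
\sup_{t\le T}|X_t|&\le C\bigl(1+\Xi^1+\E[\Xi^1\mid W^0]\bigr).
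\end{aligned}
\end{equation}
So $(\bar\nu,\bar F)$ satisfies \eqref{eq:frozen} and can serve as the driver. Now \eqref{eq:MV} says that $(\hat\nu,\hat F)=(\bar\nu,\bar F)$. This flow is thus exact and drives itself, and it equals $(\nu,F)$ by Theorem \ref{thm:unique}. Lemma \ref{lem:moments} then determines $X$.\qed

\subsection{Regularity of the Limit -- Proof of Theorem \ref{thm:conv} (a)--(c)}

View the solution as a constant sequence, with any $\delta_n\to0$. By Proposition \ref{prop:L2} and Fatou's lemma, $\liminf_n\sup_t\|\nu_t^{\eps_n}\|_2<\infty$ almost surely. Since $\nu_t^{\eps_n}\to\nu_t$ weakly, every $\nu_t$ has a density $V_t$, and $\sup_t\|V_t\|_2<\infty$. In particular $\nu_t(\{0\})=0$, so \eqref{eq:renewal} gives (a).

By \eqref{eq:renewal} and Gr\"onwall's lemma, $F_T$ is bounded by a constant. Since $A=0$, the local martingale in \eqref{eq:L2} is bounded below, and so it is a supermartingale. Taking expectations gives $\E\int_0^T\|\partial_x\nu_t^{\eps_n}\|_2^2\diff t\le C$. By Fatou's lemma and weak lower semicontinuity,
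\[
\E\int_0^T\|V_t'\|^2_{L^2(\R)}\diff t\le C.
\]
Whenever $V_t\in H^1(\R)$, it is continuous and vanishes on $[0,\infty)$. Then
\[
\nu_t(-\eps,0)\le\eps^{3/2}\|V_t'\|_2,\qquad\nu_t(x,y)^2\le(y-x)\|V_t\|_2^2,\qquad\|V_t\|_2^2\le1+\|V_t'\|_2,
\]
where the last bound is proved as in \eqref{eq:interp}. This gives (c).

By Theorem \ref{thm:MV}, $\nu_t(-\infty,-a)\le\prob[\sup_{s\le T}|X_s|>a\mid W^0]$ almost surely, for rational $t$ and for $t=T$. Right-continuity and the portmanteau theorem extend this to all $t$ at once. By \eqref{eq:MVmoments}, $\sup_s|X_s|$ has exponential moments of every order, which gives (b).\qed

\begin{remark}[Weak flux condition]
The flux identity of \cite[Proposition 2.4]{HPRS} also follows. Let $\psi_\eps:\R\to[0,1]$ be smooth and supported in $[-\eps,\eps]$, with $\psi_\eps(0)=1$ and $|\psi_\eps'|\le C/\eps$. Use it in \eqref{eq:SPDE} with $\eps<\gamma$. The reset term vanishes, the stochastic integral is a martingale, and $\langle\nu_t,\psi_\eps\rangle\le\nu_t[-\eps,0]\downarrow0$. The time integrals involving $\psi_\eps'$ are at most $C\sqrt\eps\int_0^T(1+|b_r(0)|)\|V_r'\|_2\diff r$, and this last integral has finite mean. Hence, almost surely and in $L^1$,
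\[
\E[F_t-F_s\mid\mathcal{F}_s]=\frac12\lim_{\eps\downarrow0}\int_s^t\E\bigl[\langle\nu_r,\partial_x(\sigma_r^2\psi_\eps')\rangle\bigm|\mathcal{F}_s\bigr]\diff r.
\]
\end{remark}

\end{document}
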